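# The Price of Unbiased Stepsizes: Tight Limits on Adaptivity to Noise in SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stepsizes for Stochastic Gradient Descent (SGD) are often *delayed*: they are computed from past gradients only, so that the update direction is unbiased. Under sub-Gaussian noise, one delayed rule can achieve both the $1/T$ rate of gradient descent and the $1/\sqrt T$ rate of tuned SGD, up to logarithms. We show that no non-increasing delayed rule can do so when the noise has only a bounded $p$-th moment, for any finite $p\ge2$, and we determine the exact loss.

First, we prove lower bounds for all such rules. Under bounded variance, a noiseless rate $T^{-a}$ with $a>1/2$ forces a noisy rate no better than $T^{-b}$, where $1/a+1/b=4$ for smooth nonconvex functions and $ab=1/4$ for smooth convex functions. In particular, a noiseless rate of $1/T$ forces $T^{-1/3}$ and $T^{-1/4}$, respectively.

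Second, we give a delayed rule that matches the lower bounds up to constants, for every $p$. Without its one-step delay, the rule achieves both $O(1/T)$ and $O(\ln T/\sqrt T)$, so the loss is caused by the delay itself.

Third, we determine the nonconvex rate of Delayed AdaGrad up to logarithms. Under bounded variance it is $T^{-1/4}$.

## 1 Introduction

Consider SGD on a smooth function $f$,
$$x_{t+1}=x_t-\eta_tg_t, \tag{1}$$
where $g_t$ is a stochastic gradient at $x_t$. Exact gradients call for a constant stepsize and noisy gradients for a decaying one. A rule is adaptive to noise if it obtains the corresponding rates without being told which case it faces.

Li (2022, Chapter 2) proves this property for Delayed AdaGrad,
$$\eta_t=\frac{\alpha}{\sqrt{\beta+\sum_{i=1}^{t-1}\|g_i\|^2}}. \tag{2}$$
The current gradient is left out on purpose: an example there shows that including it can turn the expected update into an ascent direction. The chapter goes on to analyze general non-increasing stepsizes that do not use the current sample, with or without momentum. Its adaptive rates all assume sub-Gaussian noise, whereas tuned SGD needs only bounded variance.

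This raises two questions.

- Could a better analysis, or a better delayed rule, give adaptivity to noise under a moment assumption?
- If not, which pairs of noiseless and noisy rates can a delayed rule achieve?

We answer the first negatively in Section 4, and the second by matching the lower bounds in Section 5. Section 6 treats Delayed AdaGrad itself. Table 1 summarizes the results for rules that are as fast as gradient descent when there is no noise.

**Table 1.** Worst-case noisy rate of the best iterate, for rules with noiseless rate $O(1/T)$ and noise with bounded $p$-th moment.

| Stepsizes | Nonconvex | Convex | Theorems |
|---|---|---|---|
| Delayed AdaGrad | $\tilde\Theta(T^{-p/(2p+4)})$ | $\Omega(T^{-(p-1)/(2p)})$ | 1, 6 |
| Best non-increasing delayed rule | $\Theta(T^{-p/(2p+2)})$ | $\Theta(T^{-(p-1)/(2p)})$ | 1, 2, 4 |
| Current gradient allowed | $O(\ln T/\sqrt T)$ | $O(\ln T/\sqrt T)$ | 5 |

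The exponent $1/3$ has a simple explanation. To reach $\|\nabla f\|^2<\varepsilon$ in $O(1/\varepsilon)$ noiseless steps, a rule must keep a constant stepsize for about $1/\varepsilon$ iterations. An oracle of unit variance can look exact for that long and then return one gradient of size $\varepsilon^{-1/2}$. A delayed rule takes this step in full, which can raise $f$ by $1/\varepsilon$. If the noise then persists, $f$ decreases by about $\varepsilon^2$ per iteration, and recovery takes $\varepsilon^{-3}$ iterations.

## 2 Related Work

**Adaptivity to noise.** The results of Li (2022) discussed above first appeared in Li and Orabona (2019, 2020). For AdaGrad without delay, Ward et al. (2019) and Faw et al. (2022) control the correlation between stepsize and gradient in the nonconvex setting. Under bounded variance, Wang et al. (2023) obtain $O(\ln T/\sqrt T)$ at fixed confidence, and $O(1/T)$ without noise. These analyses treat the correlation as an error term. Our results show that some such correlation is necessary for their conclusions.

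**Lower bounds for specific adaptive methods.** The closest work is Chezhegov et al. (2025). Following Sadiev et al. (2023), they use a rare large gradient in the final step to show that delayed AdaGrad and Adam depend polynomially on the inverse failure probability. Crawshaw and Liu (2025) prove lower bounds for delayed AdaGrad variants under relaxed smoothness. Ou and Wang (2026) show that the averaged iterate of AdaGrad can have constant worst-case error on convex problems with finite variance. Their oracle reports a false slope and corrects it rarely. We use both of these rare-event devices. In contrast to these works, our bounds hold for a whole class of rules, concern the best iterate, hold with probability arbitrarily close to one, and have the exact exponent of $T$.

**Limits of adaptivity.** Carmon and Hinder (2024), Attia and Koren (2024), and Khaled and Jin (2024) prove impossibility results when parameters such as the distance to a minimizer are unknown. Here the rule knows the smoothness constant, a bound on the initial gap or distance, and an upper bound on the noise.

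**Hard nonconvex functions.** Our construction adapts the zero-chain of Carmon et al. (2020), and one of our oracles is the Bernoulli oracle of Arjevani et al. (2023). Noise orthogonal to the gradient was used in lower bounds for SGD by Drori and Shamir (2020). These works give at most the $T^{-1/2}$ barrier for the squared gradient norm. We go beyond it by hiding a second, much longer chain above the initial function value.

## 3 Assumptions

After rescaling, we consider two classes of $1$-smooth functions $f:\mathbb R^d\to\mathbb R$, with $d$ arbitrary and $f^\star=\inf f$.

- In the class $\mathcal N$, we have $f(x_1)-f^\star\le1$, and the error is $\Delta(x)=\|\nabla f(x)\|^2$.
- In the class $\mathcal C$, $f$ is convex and has a minimizer $x^\star$ with $\|x_1-x^\star\|\le1$. The error is $\Delta(x)=f(x)-f^\star$.

We write $\Delta_t=\Delta(x_t)$ and measure performance by $R_T=\min_{t\le T}\Delta_t$. The stochastic gradients are $g_t=g(x_t,\xi_t)$ with $\xi_t$ i.i.d., and $\zeta_t=g_t-\nabla f(x_t)$. The conditional expectation given $\xi_1,\dots,\xi_{t-1}$ is $\mathbb E_t$. Throughout, $p\in[2,\infty)$ and $\sigma>0$ are fixed.

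**Assumption 1.** For all $x$, $\mathbb E\,g(x,\xi)=\nabla f(x)$ and $\mathbb E\|g(x,\xi)-\nabla f(x)\|^p\le\sigma^p$.

The next two assumptions are those of Li (2022, Section 2.6), stated for deterministic rules.

**Assumption 2 (delay).** The stepsize $\eta_t\ge0$ is a measurable function of $d,t,g_1,\dots,g_{t-1}$.

**Assumption 3 (monotonicity).** For all $t$, $\eta_{t+1}\le\eta_t$.

We also consider the more general algorithm of that section,
$$m_t=\mu m_{t-1}+\eta_tg_t,\qquad x_{t+1}=x_t-m_t,\qquad m_0=0. \tag{3}$$
Here $\mu\in[0,1)$ and $\eta_t\in\mathbb R^d$, with products and inequalities taken coordinate-wise. "SGD" always means (1) with scalar stepsizes.

An algorithm has *noiseless rate $a$* on a class if there is a constant $C$ such that, with exact gradients, $R_T\le CT^{-a}$ for all $T$ and all functions in the class. Let $\kappa=1-1/p$. For $a\in(\kappa,1]$, define
$$b_{\mathcal N}(a)=\frac{a}{4a-2\kappa},\qquad b_{\mathcal C}(a)=\frac{\kappa}{2a}.$$
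Both exponents are smaller than $1/2$ and tend to $1/2$ as $a\downarrow\kappa$.

Unspecified constants may depend on $a,p,\sigma,\mu,C,\alpha,\beta$ and the failure probability $\delta$. They never depend on $T$, $d$, the function, or the oracle. We write $\ell=1+\ln(2/\delta)$. In an oracle, $\pm$ denotes an independent uniform sign.

## 4 Lower Bounds for Delayed Stepsizes

Each proof starts from a noiseless *reference run*, on which the rule must use large stepsizes. We then build a noisy instance that returns the same gradients until a rare event occurs. As usual for worst-case bounds, the instance depends on $T$.

### 4.1 Lower Bound for Convex Functions

We begin with the convex case, where three dimensions suffice.

**Theorem 1.** *Let $a\in(\kappa,1]$ and $\delta\in(0,1)$. Suppose that SGD satisfies Assumptions 2 and 3 and has noiseless rate $a$ on $\mathcal C$. Then there is $c>0$ such that, for every sufficiently large $T$, some $f\in\mathcal C$ on $\mathbb R^3$ and some oracle satisfying Assumption 1 give*
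$$\mathbb P\big(R_T\ge c\,T^{-b_{\mathcal C}(a)}\big)\ge1-\delta .$$

The proof uses the following lemma, which says that tangential noise limits the progress of every stepsize. For $y\in\mathbb R^2\setminus\{0\}$, let $y^\perp$ be $y/\|y\|$ rotated by $90$ degrees.

**Lemma 1.** *Let $y\neq0$, $\eta,c\ge0$, $s>0$, and $y'=y-\eta(c\,y/\|y\|\pm s\,y^\perp)$. Then*
$$\|y'\|^2\ge\|y\|^2\exp(-c^2/s^2)\qquad\text{and}\qquad\|y'\|\ge\|y\|-\eta c .$$

*Proof.* We have $\|y'\|^2=(\|y\|-\eta c)^2+\eta^2s^2$, which gives the second inequality. The minimum of this expression over $\eta$ is $\|y\|^2/(1+c^2/s^2)$, which gives the first. ∎

*Proof of Theorem 1.* Write $x=(u,y)\in\mathbb R\times\mathbb R^2$ and let $x_1=(1,0)$. Let $\mathbf e_u$ be the unit vector along $u$, and let $\mathbf e_y$ be a unit vector in the $y$-plane. Define $h_\lambda(r)=r^2/2$ for $r\le\lambda$ and $h_\lambda(r)=\lambda r-\lambda^2/2$ for $r\ge\lambda$. The function $h_\lambda(\|\cdot\|)$ is convex and $1$-smooth.

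For an integer $N$, set
$$\lambda=8CN^{-a},\qquad\varepsilon=\frac{\sigma N^{-\kappa}}{16},\qquad D=\frac{\sigma N^{a-\kappa}}{64C\sqrt\ell}.$$
Since $a>\kappa$, for large $N$ we have $\lambda\le4\varepsilon\le1/2$ and $D\ge1$.

*Reference run.* Run SGD with exact gradients on $h_\lambda(|u|)$. While $u\ge1/2$, the gradient is $\lambda\mathbf e_u$ and the error is at least $\lambda/4>CN^{-a}$. So the first time $\tau$ with $u<1/2$ satisfies $\tau\le N$, and
$$\sum_{t<\tau}\eta_t\ge\frac1{2\lambda}=\frac{N^a}{16C}.$$
Because $\sum_{t\le N}t^{-1/p}\le2N^\kappa$, there is $k<\tau$ with
$$\eta_k\,k^{1/p}\ge\frac{N^{a-\kappa}}{32C}. \tag{4}$$

*Noisy instance.* Let
$$f(u,y)=h_{4\varepsilon}(|u|)+h_{4\varepsilon/D}(\|y\|),$$
which belongs to $\mathcal C$. Let $q=\min(1,\ell/k)\ge1/N$. On the set $\{u\ge1/2,\ y=0\}$, the oracle draws $B\sim\mathrm{Bernoulli}(q)$ and returns
$$\lambda\mathbf e_u+B\Big(\frac{4\varepsilon-\lambda}{q}\,\mathbf e_u\pm\frac\sigma2q^{-1/p}\,\mathbf e_y\Big).$$
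Its mean is $4\varepsilon\mathbf e_u=\nabla f$. By Minkowski's inequality, the $L^p$ norm of the noise is at most
$$4\varepsilon(q^{-\kappa}+1)+\sigma/2\le8\varepsilon N^\kappa+\sigma/2=\sigma .$$
On $\{y\ne0\}$ the oracle returns $\nabla f\pm\sigma(0,y^\perp)$, and elsewhere it is exact. Thus Assumption 1 holds.

With probability at least $1-\delta$, the first draw $B=1$ occurs at a time $t\le k$. By Assumption 2, the iterates and stepsizes up to and including time $t$ are those of the reference run. These iterates have error at least $h_{4\varepsilon}(1/2)=2\varepsilon-8\varepsilon^2\ge\varepsilon$. By Assumption 3 and (4),
$$\|y_{t+1}\|\ge\frac\sigma2\,\eta_k\,\frac{k^{1/p}}{\sqrt\ell}\ge D .$$

From then on, Lemma 1 applies with $c\le4\varepsilon/D$ and $s=\sigma$. Hence $\|y_{t+1+i}\|\ge D/2$ for
$$0\le i\le\frac{\sigma^2D^2}{16\varepsilon^2}=\frac{\sigma^2N^{2a}}{256\,C^2\ell}.$$
These iterates have error at least $h_{4\varepsilon/D}(D/2)=2\varepsilon-8\varepsilon^2/D^2\ge\varepsilon$.

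Take the smallest $N$ for which the last displayed bound is at least $T$. Then $N=\Theta(T^{1/(2a)})$, and $R_T\ge\varepsilon=\Omega(T^{-\kappa/(2a)})$. ∎

### 4.2 Lower Bound for Nonconvex Functions

**Theorem 2.** *Let $a\in(\kappa,1]$ and $\delta\in(0,1)$. Consider either*

1. *SGD, with any $p\ge2$, or*
2. *algorithm (3), with coordinate-wise stepsizes, any $\mu\in[0,1)$, and $p=2$.*

*Suppose that the algorithm satisfies Assumptions 2 and 3 and has noiseless rate $a$ on $\mathcal N$. Then there is $c>0$ such that, for every sufficiently large $T$, some $f\in\mathcal N$ and some oracle satisfying Assumption 1 give*
$$\mathbb P\big(R_T\ge c\,T^{-b_{\mathcal N}(a)}\big)\ge1-\delta .$$

**Remark.** Under bounded variance, the stepsizes $\eta_t\propto1/\sqrt t$ give $\tilde O(T^{-1/2})$ with and without noise. By Theorems 1 and 2, a rule satisfying Assumptions 2 and 3 can improve the noiseless exponent only by worsening the noisy one. Moreover, both proofs use Assumption 3 only on the reference run, so raising the stepsize after detecting noise does not help.

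For guarantees in expectation and $a=1$, monotonicity can be dropped altogether.

**Theorem 3.** *Suppose that SGD satisfies Assumption 2 and has noiseless rate $1$ on $\mathcal N$. Then there is $c>0$ such that, for every sufficiently large $T$, some $f\in\mathcal N$ and some oracle satisfying Assumption 1 give $\mathbb P(R_T\ge c\,T^{-p/(2p+2)})\ge c$. In particular, $\mathbb E R_T=\Omega(T^{-p/(2p+2)})$.*

We first build the hard instance and establish two lemmas about it.

**A chain of planar blocks.** Let $\psi(r)$ equal $1$ on $[0,1]$, $1-2(r-1)^2$ on $[1,3/2]$, $2(2-r)^2$ on $[3/2,2]$, and $0$ on $[2,\infty)$. Let
$$\phi(r)=\int_r^\infty\min\{v,1,(4-v)_+\}\,dv,\qquad\omega(r)=\int_0^r\min\{1,(v-3)_+\}\,dv .$$
Then $|\psi'|\le2$, $0\le\phi\le3$, and $|\phi'(r)|+\omega'(r)=\min(r,1)$.

For $y=(y^{1},\dots,y^{K})\in(\mathbb R^2)^K$, put $r_j=\|y^{j}\|$ and $r_0=0$, and define
$$A_K(y)=\sum_{j=1}^K\big(3-\psi(r_{j-1})\phi(r_j)\big),\qquad W_K(y)=\sum_{j=1}^K\omega(r_j),\qquad F_K=A_K+W_K .$$
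Let $y^\circ$ be the point whose blocks all equal $(3,0)$. The gradient of $F_K$ in block $j$ is $c_jy^{j}/r_j$, or zero if $r_j=0$, where
$$c_j=\psi(r_{j-1})|\phi'(r_j)|+\omega'(r_j)+|\psi'(r_j)|\,\phi(r_{j+1}). \tag{5}$$
The last term is absent for $j=K$.

**Lemma 2.**

*(i) We have $0\le c_j\le7$, $0\le A_K\le3K$, and $\|\nabla A_K\|\le7\sqrt K$. Moreover, $A_K$ is $17$-smooth and $W_K$ is $1$-smooth.*

*(ii) If $r_K>1$, then $\|\nabla F_K(y)\|\ge1$.*

*(iii) Run (3) on $F_K$ with arbitrary stepsizes, starting at time $t_0$ from $y^\circ$ with zero momentum. Suppose that the stochastic gradient vanishes on every block where the gradient does. Let $t_j$ be the first time with $r_j<2$. Then, for $j\ge2$, block $j$ has zero gradient at all times before $t_{j-1}$. In particular, it equals $(3,0)$ and has zero momentum at time $t_{j-1}$, and $t_{j-1}<t_j$ whenever $t_j$ is finite.*

*Proof.* (i) The first three bounds follow from the definitions and (5). All gradients involved are locally Lipschitz, so it suffices to bound Hessians almost everywhere. The Hessian of a radial function $h(\|\cdot\|)$ has eigenvalues $h''(r)$ and $h'(r)/r$. Its norm is therefore at most $4$ for $\psi$, and at most $1$ for $\phi$ and $\omega$. In a direction $(v,v')$, the second derivative of $\psi(r_{j-1})\phi(r_j)$ has absolute value at most
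$$12\|v\|^2+4\|v\|\|v'\|+\|v'\|^2\le14\|v\|^2+3\|v'\|^2 .$$
Summing over $j$ gives the constant $17$.

(ii) For the first $j$ with $r_j>1$, we have $\psi(r_{j-1})=1$, so $c_j\ge1$.

(iii) By (5), $c_j=0$ whenever $r_{j-1}\ge2$ and $r_j=3$. The claim follows by induction on time. ∎

**The hard function.** For integers $n,K\ge1$, let $\Gamma(u)=1-\psi(|u|/\sqrt K)$ and
$$H_{n,K}(z,u,y)=F_n(z)+\Gamma(u)A_K(y)+W_K(y).$$
The starting point has $u=0$ and all blocks of $z$ and $y$ equal to $(3,0)$. The function is nonnegative and its initial value is at most $3n$, *whatever $K$ is*.

By Lemma 2(i), the second derivative of the last two terms in a direction $(v,w)$ of the $(u,y)$-space has absolute value at most
$$\frac4K\cdot3K\,v^2+2\cdot\frac2{\sqrt K}\cdot7\sqrt K\,|v|\|w\|+18\|w\|^2\le32(v^2+\|w\|^2).$$
Since $F_n$ is $18$-smooth, $H_{n,K}$ is $32$-smooth.

**Rescaling.** Fix $\varepsilon>0$ and $n\le1/(96\varepsilon)$. If $H$ is $F_n$ or $H_{n,K}$, possibly with extra unused coordinates, then
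$$f(x)=32\varepsilon\,H\big(x/(32\sqrt\varepsilon)\big)$$
belongs to $\mathcal N$. Running the algorithm on $f$ amounts to running it on $H$ with
$$\text{stepsizes }\gamma_t=\eta_t/32\qquad\text{and noise level }s=\sigma/\sqrt\varepsilon .$$
The condition $\Delta\ge\varepsilon$ becomes $\|\nabla H\|\ge1$. We work in these units, and take $\varepsilon$ small enough that $s\ge7$.

**The oracle.** Fix $q\in(0,1]$. When $u=0$, the oracle returns $\nabla H_{n,K}$ and, with probability $q$, adds a *spike* $\pm sq^{-1/p}$ to the $u$-coordinate.

When $u\ne0$, let $J$ be the last block in which $\nabla F_K(y)$ is nonzero. If there is none, the oracle is exact. Otherwise it adds noise to block $J$ of $y$, of one of two types:

- *Tangential:* $\pm s\,(y^{J})^\perp$.
- *Bernoulli*, for $p=2$: $(B/\theta-1)\nabla_JF_K(y)$, where $B\sim\mathrm{Bernoulli}(\theta)$ and $\theta=49/s^2$.

In all cases the noise has mean zero and $p$-th moment at most $s^p$, so Assumption 1 holds.

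**Lemma 3.** *Suppose that the first spike occurs at time $t$, and that the stepsize in coordinate $u$ satisfies $\gamma_{t,u}\,sq^{-1/p}\ge2\sqrt K$. Let $t+1+L$ be the first time with $r_K<2$, allowing $L=\infty$. Then $\|\nabla H_{n,K}\|\ge1$ at times $t+1,\dots,t+L$. Moreover:*

*(i) For SGD with tangential noise, $L\ge Ks^2/61$. If $L<\infty$, then also $\sum_{i=t+1}^{t+L}\gamma_i\ge K/7$.*

*(ii) For algorithm (3) with Bernoulli noise, $L\ge\delta Ks^2/98$ with conditional probability at least $1-\delta/2$.*

*Proof.* The partial derivatives in $u$ and $y$ vanish when $(u,y)=(0,y^\circ)$. So at time $t+1$ we have $y=y^\circ$, zero momentum in $y$, and $|u|\ge2\sqrt K$.

In the region $|u|\ge2\sqrt K$, the stochastic gradient has zero $u$-component and the $y$-gradient is $\nabla F_K(y)$. The momentum in $u$ moves the iterate away from $u=0$, so it never leaves this region. Thus $y$ follows a run as in Lemma 2(iii), with $t_0=t+1$, and the gradient bound follows from Lemma 2(ii).

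During $[t_{j-1},t_j)$, all blocks after $j$ have zero gradient. Hence, at each such time, either block $j$ has zero stochastic gradient or $J=j$.

(i) During this interval $r_j$ falls from $3$ to below $2$. Lemma 1 with $c\le7$ gives
$$t_j-t_{j-1}\ge\frac{s^2\ln(9/4)}{49}\ge\frac{s^2}{61},\qquad\sum_{t_{j-1}\le i<t_j}\gamma_i\ge\frac17 .$$
Summing over $j$ proves the claim.

(ii) Block $j$ cannot move before a draw $B=1$ occurs in this interval. So the $L$ steps contain at least $K$ such draws. By Markov's inequality, $\lfloor\delta K/(2\theta)\rfloor$ trials contain $K$ successes with probability at most $\delta/2$. ∎

*Proof of Theorem 2.* For small $\varepsilon$, set
$$n=\Big\lfloor\frac1{96\varepsilon}\Big\rfloor,\qquad N=\big\lfloor(C/\varepsilon)^{1/a}\big\rfloor+1,\qquad K=\bigg\lfloor\Big(\frac{(1-\mu)\,nsN^{-\kappa}}{112\sqrt\ell}\Big)^2\bigg\rfloor .$$
Then $K=\Theta(\varepsilon^{-3+2\kappa/a})$, which tends to infinity as $\varepsilon\to0$.

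*Reference run.* Run the algorithm with exact gradients on $F_n$, viewed as a function on $\mathbb R^{2n+2K}$. Define $t_j$ as in Lemma 2(iii). Since $CN^{-a}<\varepsilon$, Lemma 2 gives
$$1=t_0<t_1<\dots<t_n\le N .$$

At least $n/2$ indices satisfy $t_j^\kappa-t_{j-1}^\kappa\le2N^\kappa/n$, and at most $\log_2N$ indices satisfy $t_j>2t_{j-1}$. For small $\varepsilon$ we have $n/2>1+\log_2N$, so some $j\ge2$ has the first property and not the second.

Put $k=t_{j-1}-1\ge1$, so that $t_j\le4k$. By concavity, $t_j^\kappa-t_{j-1}^\kappa\ge\kappa(t_j-t_{j-1})t_j^{-1/p}$. Using $\kappa\ge1/2$ and $p\ge2$, we obtain
$$t_j-t_{j-1}\le8k^{1/p}N^\kappa/n .$$

In the reference run, every block stays on its first axis. Call $u$ the first coordinate of block $j$. It has zero momentum at time $t_{j-1}$ and moves by more than $1$ by time $t_j$. By Assumption 3, each of these steps has length at most $7\gamma_{t_{j-1},u}/(1-\mu)$. Using Assumption 3 again,
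$$\gamma_{t,u}\ge\frac{1-\mu}{7(t_j-t_{j-1})}\ge\frac{(1-\mu)\,nN^{-\kappa}}{56\,k^{1/p}}\qquad\text{for all }t\le k . \tag{6}$$

*Noisy instance.* In the same space, consider $H_{j-1,K}$. The variable $z$ consists of the first $j-1$ blocks, and $y$ consists of the last $K$ blocks. The variable $u$ is the coordinate just selected, translated to start at $0$. Take $q=\min(1,\ell/k)$, with tangential noise in case 1 and Bernoulli noise in case 2.

At times $t\le k$, the reference run has $r_{j-1}\ge2$. By (5) and Lemma 2(iii), its gradient is $(\nabla F_{j-1}(z),0)$, which has norm at least $1$. Before the first spike, the noisy instance returns exactly the same vectors.

With probability at least $1-\delta/2$, the first spike occurs at some time $t\le k$. The error is then at least $\varepsilon$ through time $t$. By Assumption 2, the stepsize at time $t$ is that of the reference run. Since $q^{-1/p}\ge k^{1/p}/\sqrt\ell$, inequality (6) gives
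$$\gamma_{t,u}\,sq^{-1/p}\ge\frac{(1-\mu)\,nsN^{-\kappa}}{56\sqrt\ell}\ge2\sqrt K .$$

By Lemma 3, with probability at least $1-\delta$ we have $R_T\ge\varepsilon$ for every
$$T\le\delta Ks^2/98=\Theta(\varepsilon^{-4+2\kappa/a})=\Theta(\varepsilon^{-1/b_{\mathcal N}(a)}).$$
Choosing $\varepsilon=c\,T^{-b_{\mathcal N}(a)}$ with $c$ small completes the proof. ∎

*Proof of Theorem 3.* Define $n$ and $N$ as above with $a=1$, so that $N=O(n)$. Let $K=\lfloor(nsN^{-\kappa}/28)^2\rfloor$. Take the reference run on $F_n$ in $\mathbb R^{2n+1+2K}$. As before, $t_n\le N$.

The stepsizes $\gamma_t$ sum to at least $1/7$ on each interval $[t_{j-1},t_j)$, and at least $n/2$ of these intervals have length at most $2N/n$. Hence at least $n/2$ times $t<t_n$ satisfy $\gamma_t\ge n/(14N)$.

Now run SGD on $H_{n,K}$ with $q=1/N$ and tangential noise. Until the first spike, this is the reference run. The first spike falls on one of the times above with probability at least
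$$\frac n2\,q(1-q)^{N-1}\ge\frac n{6N}=\Omega(1).$$
In that event, $\gamma_tsq^{-1/p}\ge nsN^{-\kappa}/14\ge2\sqrt K$. Lemmas 2(ii) and 3(i) then give $R_T\ge\varepsilon$ for $T\le Ks^2/61=\Theta(\varepsilon^{-2-2/p})$. Take $\varepsilon=c\,T^{-p/(2p+2)}$. ∎

## 5 Matching Convergence Rates

### 5.1 A Delayed Stepsize with One Switch

We now show that the exponents in Section 4 cannot be improved. The rule uses large stepsizes until the observations rule out exact gradients.

Fix one of the two classes and $a\in(\kappa,1]$, and let $b$ be $b_{\mathcal N}(a)$ or $b_{\mathcal C}(a)$ accordingly. Put $\bar\eta_t=t^{a-1}/2$. Let $\nu$ be the first time $t$, possibly infinite, at which
$$\sum_{i=1}^t\bar\eta_i\|g_i\|^2>2\qquad\text{or, for the class $\mathcal C$ only,}\qquad\Big\|\sum_{i=1}^t\bar\eta_ig_i\Big\|>2 .$$
The stepsizes are
$$\eta_t=\begin{cases}\bar\eta_t,&t\le\nu,\\ t^{-b}/2,&t>\nu.\end{cases} \tag{7}$$

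The event $\{t\le\nu\}$ depends only on $g_1,\dots,g_{t-1}$, so Assumption 2 holds. Assumption 3 holds because $b\ge1/(4a)\ge1-a$ for both classes.

**Theorem 4.** *On either class, SGD with stepsizes (7) satisfies $R_T\le4T^{-a}$ with exact gradients, and $\mathbb E R_T=O(T^{-b})$ under Assumption 1.*

**Optimality.** By Markov's inequality, Theorems 1, 2 and 4 match both in expectation and at every fixed confidence level, with no logarithmic gap.

We treat the two classes together. Let $P=f-f^\star$ on $\mathcal N$ and $P=\frac12\|\cdot-x^\star\|^2$ on $\mathcal C$, and write $P_t=P(x_t)$. In both cases $P$ is nonnegative and $1$-smooth, $P_1\le1$, and
$$\langle\nabla P,\nabla f\rangle\ge\Delta,\qquad\|\nabla f\|^2\le2\Delta,\qquad\|\nabla f\|^2\le\|\nabla P\|^2\le2P . \tag{8}$$

**Lemma 4.** *The iterates of SGD satisfy*
$$P_{t+1}\le P_t-\eta_t\Delta_t-\eta_t\langle\nabla P(x_t),\zeta_t\rangle+\tfrac12\eta_t^2\|g_t\|^2 . \tag{9}$$
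*If $\eta_t\le1/2$ is determined by the past, then*
$$\mathbb E_tP_{t+1}\le P_t-\tfrac12\eta_t\Delta_t+\tfrac12\eta_t^2\,\mathbb E_t\|\zeta_t\|^2 . \tag{10}$$

*Proof.* Inequality (9) follows from the smoothness of $P$ and (8). For (10), use $\mathbb E_t\zeta_t=0$ and $\mathbb E_t\|g_t\|^2\le2\Delta_t+\mathbb E_t\|\zeta_t\|^2$. ∎

All stepsizes below are bounded, so the iterates have finite second moments. We let $w_t=\nabla f(x_t)/\|\nabla f(x_t)\|$, with $w_t=0$ if the gradient vanishes.

*Proof of Theorem 4.* With exact gradients, each step decreases $f$ by at least $\frac34\eta_t\|g_t\|^2$. In both classes $f(x_1)-f^\star\le1$, so the first test never fires. On $\mathcal C$, inequality (10) gives $\|x_t-x^\star\|\le1$, so neither does the second. Summing (10) and using $\sum_{t\le T}\bar\eta_t\ge T^a/2$ gives $R_T\le4T^{-a}$.

In the noisy case we may assume that $T$ is large, since $R_T\le\Delta_1\le2$. Let
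$$k=\lfloor T^{b/a}/2\rfloor\ \text{ on }\mathcal N,\qquad k=\lfloor T^{b/\kappa}/2\rfloor\ \text{ on }\mathcal C .$$
The definition of $b$ gives $k\le T/2$ and $k^{2(a-\kappa)}\le T^{1-2b}$ in both cases. Let $\rho=\min(\nu,k)$. By Jensen's inequality and $a>\kappa$,
$$V:=\mathbb E\max_{t\le k}\bar\eta_t^2\|\zeta_t\|^2\le\sigma^2\Big(\sum_{t\le k}\bar\eta_t^{\,p}\Big)^{2/p}=O(k^{2(a-\kappa)}).$$

*Step 1: the potential after the switch.* The definition of $\nu$ gives $\sum_{t<\rho}\eta_t^2\|g_t\|^2\le1$. By (8),
$$\tfrac12\eta_\rho^2\|g_\rho\|^2\le\eta_\rho\Delta_\rho+\eta_\rho^2\|\zeta_\rho\|^2 .$$
Sum (9) up to the bounded stopping time $\rho$. The martingale term has mean zero, so $\mathbb EP_{\rho+1}\le3/2+V$.

*Step 2: the event $\nu\le k$.* Multiply (10) by the indicator of $\{\nu\le\min(k,t-1)\}$, which is determined by the past, and sum over $t\le T$. On the event $\nu\le k$, we have $\sum_{t=\nu+1}^T\eta_t\ge T^{1-b}/4$. Therefore
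$$\frac{T^{1-b}}4\,\mathbb E[R_T\mathbf 1_{\nu\le k}]\le2\,\mathbb E[P_{\nu+1}\mathbf 1_{\nu\le k}]+\sigma^2\sum_{t\le T}t^{-2b}. \tag{11}$$
By Step 1 and $b<1/2$, the right-hand side is $O(T^{1-2b})$. So $\mathbb E[R_T\mathbf 1_{\nu\le k}]=O(T^{-b})$.

*Step 3: the event $\nu>k$.* On $\mathcal N$, this event implies $\sum_{t\le k}\|g_t\|^2\le4k^{1-a}$. Hence
$$k\sqrt{R_k}\le\sum_{t\le k}\langle w_t,g_t-\zeta_t\rangle\le2k^{1-a/2}+\Big|\sum_{t\le k}\langle w_t,\zeta_t\rangle\Big| .$$
The last sum has second moment at most $\sigma^2k$. Thus
$$\mathbb E[R_k\mathbf 1_{\nu>k}]\le8k^{-a}+2\sigma^2/k=O(T^{-b}).$$

On $\mathcal C$, let $Z=\sum_{t\le\rho}\eta_t\langle x_t-x^\star,\zeta_t\rangle$. For $t\le\nu$ we have $\|\nabla f(x_t)\|\le\|x_t-x^\star\|\le3$. Since $\mathbb E_t\|\zeta_t\|^2\le\mathbb E_t\|g_t\|^2$,
$$\mathbb EZ^2\le9\,\mathbb E\sum_{t\le\rho}\eta_t^2\|g_t\|^2\le9\,(1+\tfrac92+2V)=O(k^{2(a-\kappa)}).$$
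When $\nu>k$, summing (9) gives $\frac12k^aR_k\le1+|Z|$. Hence $\mathbb E[R_k\mathbf 1_{\nu>k}]=O(k^{-\kappa})=O(T^{-b})$.

Since $R_T\le R_k$, Steps 2 and 3 together prove the bound. ∎

### 5.2 Removing the Delay

Take $a=1$ and the same time $\nu$, but switch one step earlier:
$$\eta_t=\begin{cases}1/2,&t<\nu,\\ 1/(2\sqrt t),&t\ge\nu.\end{cases} \tag{12}$$
This rule is still non-increasing. It violates Assumption 2 by using one bit of information about $g_t$, and that is enough to remove the polynomial loss.

**Theorem 5.** *On either class, SGD with stepsizes (12) satisfies $R_T\le4/T$ with exact gradients. Under Assumption 1 with $p=2$, it satisfies $\mathbb ER_T=O(\ln T/\sqrt T)$.*

We use the following classical inequality.

**Lemma 5** (Dubins and Savage, 1965). *Let $Z_t$ be a square-integrable martingale with $Z_0=0$, and let $V_t$ be the sum of the conditional variances of its first $t$ increments. For all $A,B>0$,*
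$$\mathbb P(\exists t:\ Z_t\ge A+BV_t)\le\frac1{1+AB}.$$

*Proof of Theorem 5.* The noiseless bound is unchanged. For the noisy one, let $k=\lfloor T/2\rfloor$. The iterates up to $x_\nu$ are those of rule (7), so the bounds in Step 3 give $\mathbb E[R_k\mathbf 1_{\nu>k}]=O(k^{-1/2})$. Inequality (11) holds with $b=1/2$. It therefore suffices to prove $\mathbb E[P_{\nu+1}\mathbf 1_{\nu\le k}]=O(\ln T)$.

Smoothness and (8) imply $P(x+v)\le2P(x)+\|v\|^2$. Hence
$$P_{\nu+1}\le2P_\nu+\eta_\nu^2\|g_\nu\|^2\le3P_\nu+\frac{\|\zeta_\nu\|^2}{2\nu}.$$
On $\{\nu\le k\}$, the last term is at most $\sum_{t\le k}\|\zeta_t\|^2/(2t)$, whose mean is $O(\ln T)$. On $\mathcal C$ we have $P_\nu\le9/2$, which finishes that case.

On $\mathcal N$, the event $\nu\le k$ implies $\|x_\nu-x_1\|^2\le\frac k4\sum_{t<\nu}\|g_t\|^2\le k$, so $P_\nu\le k+2$. Also, (9) gives $P_\nu\le3/2+Y$, where
$$Y=\sup_{t\ge0}\ \sum_{i\le\min(t,\nu)}\Big(-\tfrac12\langle\nabla f(x_i),\zeta_i\rangle-\tfrac12\Delta_i\Big).$$
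Lemma 5 with $B=2/\sigma^2$ yields $\mathbb P(Y>A)\le\sigma^2/(2A)$. Integrating this tail gives $\mathbb E\min(Y,k+2)=O(\ln T)$, as required. ∎

## 6 The Rate of Delayed AdaGrad

Finally, we return to the stepsizes (2). They decay too fast to recover from a spike at the optimal speed, so they are suboptimal even among delayed rules.

**Theorem 6.** *Let $0<2\alpha\le\sqrt\beta$ and $\delta\in(0,1)$, and consider SGD with stepsizes (2). There are $c,c'>0$ such that the following hold for all sufficiently large $T$.*

*(i) Some $f\in\mathcal N$ and some oracle satisfying Assumption 1 give $R_T\ge c\,T^{-p/(2p+4)}$ with probability at least $1-\delta$.*

*(ii) Every $f\in\mathcal N$ and every oracle satisfying Assumption 1 give $R_T\le c'(\ln^4T/T)^{p/(2p+4)}$ with probability at least $1-\delta$.*

*Proof.* Let $S_t=\beta+\sum_{i\le t}\|g_i\|^2$.

(i) On any noiseless run,
$$\frac{\alpha(S_t-\beta)}{\sqrt{S_t}}\le\sum_{i\le t}\eta_i\|g_i\|^2\le\frac43 .$$
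So $S_t$ is bounded, and $\eta_t\ge\eta_{\min}>0$ for a constant depending only on $\alpha$ and $\beta$.

Use $H_{n,K}$ with tangential noise and
$$n=\lfloor1/(96\varepsilon)\rfloor,\qquad q=\min(1,\ell/n),\qquad K=\lfloor(\eta_{\min}sq^{-1/p}/64)^2\rfloor=\Theta(\varepsilon^{-1-2/p}).$$
Without a spike, the first $n$ iterates have error at least $\varepsilon$, by Lemma 2. With probability at least $1-\delta$, the first spike occurs by time $n$, and Lemma 3 applies.

During the next $L$ steps the noise is orthogonal to the gradient, so $\|g_i\|\ge\sigma$ in the original units. If $L$ is finite, Lemma 3(i) gives
$$\frac K7\le\frac1{32}\sum_{i=0}^{L-1}\frac\alpha{\sqrt{\beta+i\sigma^2}}=O(\sqrt L).$$
Hence $L=\Omega(\varepsilon^{-2-4/p})$. Take $\varepsilon=c\,T^{-p/(2p+4)}$.

(ii) Fix $\varepsilon\in(0,1]$. There is a constant $C_1$, independent of $\varepsilon$ and $T$, such that each of the following holds with probability at least $1-\delta/5$:

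- (a) $-\sum_{i\le t}\langle w_i,\zeta_i\rangle\le t\sqrt\varepsilon/2+C_1/\sqrt\varepsilon$ for all $t$;
- (b) $-\sum_{t\le T}\eta_t\langle\nabla f(x_t),\zeta_t\rangle\le\frac14\sum_{t\le T}\eta_t\Delta_t+C_1$;
- (c) $\max_{t\le T}\|\zeta_t\|^2/(1+\varepsilon t)\le C_1(\varepsilon^{-1}\ln T)^{2/p}$;
- (d) $\sum_{t\le T}\|\zeta_t\|^2\le C_1T$;
- (e) $S_T\le C_1T^2$.

Indeed, (a) and (b) follow from Lemma 5 with $B=\sqrt\varepsilon/(2\sigma^2)$ and $B=1/(2\sigma^2)$, respectively. The others follow from Markov's inequality. For (c), use
$$\mathbb E\sum_{t\le T}\frac{\|\zeta_t\|^p}{(1+\varepsilon t)^{p/2}}\le\frac{\sigma^p(1+\ln T)}{\varepsilon}.$$
For (e), use $\mathbb E\|g_t\|^2\le2\,\mathbb EP_t+\sigma^2=O(t)$, which follows from (8) and (10).

Suppose that (a)–(e) hold and $R_T\ge\varepsilon$. For $t\le T$ with $\varepsilon t\ge4C_1$, (a) gives $\sum_{i\le t}\|g_i\|\ge t\sqrt\varepsilon/4$, and therefore $S_t\ge\varepsilon t/16$. Together with $S_t\ge\beta$, this shows $S_{t-1}=\Omega(1+\varepsilon t)$ for all $t\le T$. By (c),
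$$\max_{t\le T}\eta_t^2\|\zeta_t\|^2=O(\varepsilon^{-2/p}\ln T).$$

Steps with $\|g_t\|^2\le S_{t-1}$ satisfy $\eta_t^2\|g_t\|^2\le\alpha^2\log_2(S_t/S_{t-1})$, and these terms sum to $O(\ln T)$ by (e). Each remaining step at least doubles $S_t$, so there are $O(\ln T)$ of them. For those steps we use
$$\tfrac12\eta_t^2\|g_t\|^2\le\tfrac12\eta_t\Delta_t+\eta_t^2\|\zeta_t\|^2 .$$
Summing (9) and applying (b), we obtain
$$\sum_{t\le T}\eta_t\Delta_t=O(\varepsilon^{-2/p}\ln^2T).$$

On the other hand, let $U=\sum_{t\le T}\Delta_t\ge\varepsilon T$. By (d),
$$\sum_{t\le T}\eta_t\Delta_t\ge\frac{\alpha U}{\sqrt{\beta+2U+2C_1T}}=\Omega(\varepsilon\sqrt T),$$
because the fraction increases with $U$. Thus $\varepsilon^{1+2/p}=O(\ln^2T/\sqrt T)$. This is false for $\varepsilon=c'(\ln^4T/T)^{p/(2p+4)}$ with $c'$ large, which proves the bound. ∎

## 7 Conclusion

We have determined the exact trade-off between the noiseless and noisy rates of SGD with non-increasing delayed stepsizes, on smooth convex and nonconvex functions and under every finite moment assumption $p\ge2$. The sub-Gaussian assumption behind the adaptivity of Delayed AdaGrad cannot be replaced by a bound on any one such moment, however the rule is redesigned within this class. A single test on the current gradient restores adaptivity.

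Our results do not cover randomized rules. They cover momentum and coordinate-wise stepsizes only in the nonconvex case with bounded variance. In the convex case, the lower bound applies to the best iterate, and hence to the average of the errors, but not to the error of an averaged point. These cases remain open.
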